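# Approximate Saddle Points in Static Feedback for Hybrid Games with a Clock: Existence under Generic Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games constrained by a hybrid inclusion. The players use static state feedback, solutions are classical (Carathéodory), and the cost is the worst case over solutions. The flow and jump sets are arbitrary closed sets of states, so grazing and Zeno behavior are allowed. We assume that one state is a clock, that only the minimizer acts at jumps, and that the flow inputs lie in compact convex sets and enter the dynamics analytically. The flow map and the nonnegative stage costs are bounded and uniformly continuous and satisfy Isaacs' condition. We prove that the min-max cost, in the limit of vanishing inflation of the data, is the infimum of a class of piecewise quadratic certificates. For each initial state and all but countably many inflation levels, the inflated game has weak ε-saddle points for every ε > 0 whenever its value is finite, as it is under discounting. The feedback laws are Borel, and flows exist against every measurable input and when the laws play each other. No inflation is needed for discounted games with Lipschitz flow data and uniformly continuous timer-triggered jumps. An example shows that piecewise continuous feedback does not suffice. The construction changes a discontinuous feedback on a null set on which the state reveals its own velocity.

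## 1. Introduction

Zero-sum games model the control of a system against an adversary. When the system has impacts, resets or logic, its dynamics can be written as a hybrid inclusion [11],

$$
\mathcal H:\quad\begin{cases}\dot x\in F(x,u_1,u_2)&x\in C,\\ x^+\in G(x,u_D)&x\in D.\end{cases}\tag{1.1}
$$

Player $P_1$ selects $(u_1,u_D)$ to minimize a cost, and player $P_2$ selects $u_2$ to maximize it.

Leudo, Ferrante and Sanfelice [17] evaluate such a game by its most expensive solution. They define weak saddle points in static state feedback and give sufficient conditions in terms of a function that solves Hamilton–Jacobi–Isaacs equations. They leave open which conditions on the data alone ensure that the game has a solution.

There are two obstacles. First, good feedback is in general discontinuous [3], so the closed loop may have no solution. This difficulty goes back to the feedback formulation of Isaacs [13]. Berkovitz [4] assumed that the strategies are *playable*, meaning that solutions exist. The general existence theory uses instead sampled feedback [15] or nonanticipative strategies [8]. Feedback with classical solutions has been constructed for one player [2, 18], and recently for games near a nominal trajectory, where the value is smooth [16]. Existence of hybrid solutions for a given measurable input is studied in [12].

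Second, state-triggered jumps can make the value discontinuous. The theory in [7] excludes this by transversality conditions. The results in [9] concern reachability, and those in [10] concern open-loop controls for one player.

### 1.1. Contribution

All results use Assumption 2.1. In brief, one state is a clock, only $P_1$ acts at jumps, the flow inputs lie in compact convex sets and enter analytically, the flow map and costs are bounded and uniformly continuous, and Isaacs' condition holds. Let $\mathcal H_r$ be the game with its data and costs inflated by $r$.

- Theorem 4.5 turns a strict semiconcave supersolution into a static Borel feedback. Every closed-loop flow satisfies the dissipation inequality, and a flow exists for every measurable input of the opponent.
- Theorem 5.5 is the main result. It shows that minima of finitely many paraboloids certify exactly the min-max cost under vanishing inflation. It also gives weak $\varepsilon$-saddle points of $\mathcal H_r$ at each initial state, for all but countably many $r$ at which the value is finite. It needs no transversality, dwell time or Lipschitz condition.
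- Corollary 6.1 removes the inflation for discounted games with Lipschitz flow data and uniformly continuous timer-triggered jumps.
- Example 6.2 is a game in which playable Borel feedback guarantees a cost arbitrarily close to $8$, while playable piecewise continuous feedback cannot guarantee less than $9$. Example 6.3 shows that inflation cannot be dropped in general.

Compared to [17], no solution of an equation is assumed. The feedback has no memory, and it does not see the accumulated cost.

Several ideas are borrowed. Feedback from semiconcave functions and quadratic convolutions follows [15, 6, 18], and Lemma 5.3 is Perron's method [14]. Lemma 4.1 is an elementary instance of the tangent fields of planar null sets [1]. Sending information through very small changes of a control appears in [5]. To our knowledge, the use of these last two ideas to produce closed-loop solutions is new.

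Sections 2 and 3 set up the game. Section 4 constructs the feedback, and Section 5 proves the main result. Section 6 contains an application and examples.

### 1.2. Notation

The closed unit ball of a normed space is $\mathbb B$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. The oscillation of a function on a set is the diameter of its image. A *paraboloid* is a function $x\mapsto c+k|x-y|^2$ with $k>0$. Products of input sets carry the maximum norm.

## 2. Preliminaries

### 2.1. Hybrid Systems with Inputs

The state is $x=(\tau,z)\in\mathbb R\times\mathbb R^n$, and

$$F(x,u_1,u_2)=\{(1,f(x,u_1,u_2,u_0)):u_0\in U_0\}.$$

Thus $\tau$ is a clock, which jumps may reset. Ordinary time can always be added as such a state. The inputs take values in nonempty sets $U_1,U_2,U_D$. The stage costs are $L_C(x,u_1,u_2)$ and $L_D(x,u_D)$.

**Assumption 2.1.**

1. $C,D\subset\mathbb R^{1+n}$ are closed, and $U_D$ is a compact metric space. On $D\times U_D$, the map $G$ is locally bounded and has nonempty values and a closed graph.
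2. $U_0,U_1,U_2$ are nonempty compact convex subsets of normed spaces. The functions $f$, $L_C\ge0$ and $L_D\ge0$ are defined for all $x$, bounded and uniformly continuous.
3. For each $x$, the map $f(x,\cdot)$ is real analytic along every segment in $U_1\times U_2\times U_0$.
4. For all $x$ and all $p\in\mathbb R^n$,
$$\min_{u_1}\max_{u_2,u_0}\{\langle p,f\rangle+L_C\}=\max_{u_2,u_0}\min_{u_1}\{\langle p,f\rangle+L_C\}.$$

Items 3 and 4 hold if $f$ is affine in $u_1$ and affine in $(u_2,u_0)$, and $L_C$ is convex–concave. In particular, they hold for relaxed (measure-valued) inputs when $U_0$ is a point.

A *hybrid input* is a function on $\mathbb R_{\ge0}\times\mathbb N$ that is measurable in $t$. Unlike in [17], it is defined for all $(t,j)$, so it does not prescribe the jump times. A *solution* is a hybrid arc [11] that satisfies the first line of (1.1) almost everywhere on each flow interval and the second line at each jump. We count the one-point arc as a solution from any state.

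For $0\le r<1$, the *inflated game* $\mathcal H_r$ has data

$$C_r=C+r\mathbb B,\quad F_r=F+(\{0\}\times r\mathbb B),\quad D_r=D+r\mathbb B,\quad G_r(x,u_D)=G((x+r\mathbb B)\cap D,u_D)$$

and stage costs $L_C+r$ and $L_D+r$. So $\mathcal H_0=\mathcal H$. We write

$$v=(u_2,u_0,e)\in U_2\times U_0\times\mathbb B,\qquad f_r(x,u_1,v)=f(x,u_1,u_2,u_0)+re.$$

By Filippov's lemma, every flow of $\mathcal H_r$ is generated by a measurable $v$.

### 2.2. Hybrid Closed-Loop Systems

A *feedback law* is a Borel function of $x$. It is written $\kappa_1=(\kappa_{C1},\kappa_D)$ for $P_1$ and $\kappa_2$ for $P_2$. The closed loop is obtained by substitution in (1.1), with no sampling or regularization.

A law with few solutions would have a small worst-case cost for the wrong reason. The next definition excludes this.

**Definition 2.2 (Playability).** Call a differential equation or inclusion *solvable* if it has a solution on $[0,\infty)$ from every point. In $\mathcal H_r$:

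- $\kappa_1$ is *playable* if $\dot x=(1,f_r(x,\kappa_{C1}(x),v(t)))$ is solvable for every measurable $v$;
- $\kappa_2$ is *playable* if $\dot x\in F_r(x,u_1(t),\kappa_2(x))$ is solvable for every measurable $u_1$;
- the pair is *playable* if both laws are, and $\dot x\in F_r(x,\kappa_{C1}(x),\kappa_2(x))$ is solvable.

## 3. Two-Player Zero-Sum Hybrid Games

### 3.1. Game Formulation

Fix a discount rate $\lambda\ge0$. A solution to $\mathcal H_r$ with jump times $t_1\le t_2\le\cdots$ has cost

$$\sum_j\int_{t_j}^{t_{j+1}}e^{-\lambda(t+j)}(L_C+r)\,dt+\sum_je^{-\lambda(t_{j+1}+j)}(L_D+r),$$

where the sums run over its flow intervals and its jumps. A terminal cost can be charged by a last jump out of $C_r\cup D_r$.

Let $\mathcal J_r(\xi,\cdot,\cdot)$ be the supremum of this cost over solutions from $\xi$. Its last two arguments are the hybrid inputs or feedback laws of $P_1$ and $P_2$. Since costs are nonnegative, restricting to maximal solutions gives the same supremum.

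If $\lambda=0$ and $r>0$, complete solutions have infinite cost. The undiscounted case therefore concerns games that $P_1$ can bring to an end.

### 3.2. Equilibrium Solution Concept

**Definition 3.1 (Weak $\varepsilon$-saddle point).** A playable pair $(\kappa_1,\kappa_2)$ is a *weak $\varepsilon$-saddle point at $\xi$ with value $c$* if $|\mathcal J_r(\xi,\kappa_1,\kappa_2)-c|\le\varepsilon$ and, for all hybrid inputs,

$$\mathcal J_r(\xi,\kappa_1,u_2)\le c+\varepsilon,\qquad\mathcal J_r(\xi,(u_1,u_D),\kappa_2)\ge c-\varepsilon.$$

Neither player can then gain more than $2\varepsilon$ by deviating.

### 3.3. Problem Statement

*Problem (⋄).* Characterize the min-max cost

$$\mathcal J_r^*(\xi)=\inf_{\kappa_1\text{ playable}}\ \sup_{u_2}\ \mathcal J_r(\xi,\kappa_1,u_2),$$

and find weak $\varepsilon$-saddle points with this value for every $\varepsilon>0$.

## 4. Playable Feedback from Semiconcave Functions

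This section concerns flows only. Let $A_1,A_2$ be nonempty compact convex subsets of normed spaces, and let $A=A_1\times A_2$. Let $f:\mathbb R^{1+n}\times A\to\mathbb R^n$ be uniformly continuous, bounded by $M>0$, and analytic along segments of $A$. We use the clock as the time variable and write $x(t)=(t,z(t))$.

We construct a null set of states from which a velocity and a proposed input can be read. Along any trajectory, the velocity that is read is the true one at almost every time. The feedback accepts the proposed input only if it is safe at that velocity. We then construct a trajectory whose proposals are accepted.

### 4.1. Reading the State

List the affine functions of $t$ with rational coefficients as $\zeta_1,\zeta_2,\dots$, each infinitely often. Let $c_m$ be the slope of $\zeta_m$, and define the strips

$$S_m=\{(t,y)\in\mathbb R^2:|y-\zeta_m(t)|<2^{-m}\}.$$

If $(t,y)$ lies in infinitely many strips and their slopes converge, call the limit $\operatorname{sl}(t,y)$. This is a Borel function on a Borel set whose sections at fixed $t$ are null.

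**Lemma 4.1 (Slopes are read correctly).** *Let $y$ be a real Lipschitz function on an interval. For almost every $t$ such that $(t,y(t))$ lies in infinitely many strips, $\operatorname{sl}(t,y(t))$ exists and equals $\dot y(t)$.*

*Proof.* Fix $\eta>0$. For a rational $c$ and an open interval $I$ with rational endpoints in the domain of $y$, let $E$ be the set of $t\in I$ such that

$$|y(t')-y(t)-c(t'-t)|\le\eta|t'-t|\qquad\forall t'\in I.$$

These countably many sets cover the interior points of differentiability, and $|\dot y-c|\le\eta$ at such points of $E$.

If $|c_m-c|\ge2\eta$, then $y-\zeta_m$ multiplies distances on $E$ by at least $\eta$. Hence $\{t\in E:(t,y(t))\in S_m\}$ has diameter at most $2^{1-m}/\eta$. By the Borel–Cantelli lemma, almost every $t\in E$ belongs to only finitely many of these sets. So $\limsup|c_m-\dot y(t)|\le3\eta$ along the strips containing $(t,y(t))$. Let $\eta\to0$ along a sequence. ∎

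For $q=1,\dots,2n-1$, let $\theta_q$ be the unit vector in the direction $(1,q,\dots,q^{n-1})$. Any $n$ of these vectors are linearly independent. Let $q(k)$ be the index congruent to $k$ modulo $2n-1$. By the Hahn–Mazurkiewicz theorem, there is a continuous $1$-periodic surjection $\Psi:\mathbb R\to A$.

Let $\mathcal G_k\subset C(A)$ consist of the functions

$$a\mapsto\langle\theta_q,f(x,a)\rangle,\qquad a\mapsto\langle\theta_q,f(x,a_1,a_2')\rangle,\qquad a\mapsto\langle\theta_q,f(x,a_1',a_2)\rangle,$$

over all $q$, all $|x|\le k$ and all $a'\in A$. This family is compact.

Set $\sigma_1=1$. Given $\sigma_k$, choose a rational $\eta_k\in(0,1]$ such that, for all $\chi\in\mathcal G_k$ and $a\in A$,

$$\operatorname{osc}_A\chi\ge1/k\quad\Longrightarrow\quad\operatorname{osc}_{A\cap(a+\sigma_k\mathbb B)}\chi\ge7\eta_k.\tag{4.1}$$

Such an $\eta_k$ exists. Otherwise compactness would give a nonconstant $\chi\in\mathcal G_k$ that is constant near some $a$, which contradicts analyticity on the segments from $a$. Then choose $0<\sigma_{k+1}\le\sigma_k/2$ such that

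$$|a-a'|\le2\sigma_{k+1}\quad\Longrightarrow\quad|f(x,a)-f(x,a')|\le\frac{\eta_k}{2k}\quad\forall x.\tag{4.2}$$

**Definition 4.2 (Readable states).** A state $x=(t,z)$ is *readable* if there are $n$ indices $q$ for which $y_q=\operatorname{sl}(t,\langle\theta_q,z\rangle)$ exists, and the limits

$$\lim_{k\to\infty,\ q(k)=q}\Psi(y_q/\eta_k)$$

exist and are equal. Their common value is $\bar a(x)$. For the lexicographically first such set of indices, $\bar w(x)$ is the solution of $\langle\theta_q,\bar w\rangle=y_q$.

Any two sets of $n$ indices intersect, so $\bar a$ is well defined. The readable states form a Borel null set, and $\bar a$ and $\bar w$ are Borel. By Lemma 4.1, every Lipschitz function $z$ satisfies

$$\bar w(x(t))=\dot z(t)\quad\text{for almost every }t\text{ at which }x(t)\text{ is readable.}\tag{4.3}$$

### 4.2. Writing an Input into the State

Fix $(t_0,z_0)$, and put $I_0=[t_0,t_0+1]$ and $B=z_0+M\mathbb B$. A *path* is an $M$-Lipschitz map $I_0\to B$. Given a measurable input $\nu$, let $g(t,z,a)$ be one of

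$$f(t,z,a_1,\nu(t)),\qquad f(t,z,\nu(t),a_2),\qquad f(t,z,a).\tag{4.4}$$

An *observation* is a time $s\in I_0$ together with a finite cover of $B$ by closed sets. An *outcome* is a member of the cover. It is *consistent* with a path $z$ if it contains $z(s)$. For a countable family of observations, the lists $\omega$ of outcomes form a compact product space.

A *rule* is an $A$-valued map $b(t,\omega)$ that is measurable in $t$, continuous in $\omega$, and depends only on the outcomes of observations with time at most $t$. Rules serve only to construct solutions, and they may depend on $\nu$.

We can *track a path with accuracy $\rho$* by finitely many observations. Use a time grid of mesh at most $\rho/(2M)$ starting at $t_0$, and cover $B$ by balls of radius $\rho/2$ centered in $B$. The center of the latest consistent outcome is then within $\rho$ of $z(t)$.

**Lemma 4.3 (Writing).** *Let $E\subset I_0$ be measurable, $a^0\in A$ and $\gamma>0$. There are countably many observations and a rule $b$ on $E$, with $|b-a^0|\le\gamma$, that have the following property. Suppose that $\omega$ is consistent with a path $z$, and that $\dot z=g(t,z,b(t,\omega))$ almost everywhere on $E$. Then, for almost every $t\in E$, either $g(t,z(t),\cdot)$ is constant, or $x(t)$ is readable and $\bar a(x(t))=b(t,\omega)$.*

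*Proof.* Take $k_0$ such that $2\sigma_{k_0}\le\gamma$ and $I_0\times B\subset k_0\mathbb B$. Set $b_{k_0-1}=a^0$. Stage $k\ge k_0$ adds finitely many observations and defines a rule $b_k$ that uses only the observations introduced so far. Write $\theta=\theta_{q(k)}$ and $\beta_k=2^{-k}\eta_k/(2+2M)$.

*a) Two candidate inputs.* Track the path so accurately that the estimate $\hat z$ satisfies $|g(t,z(t),a)-g(t,\hat z,a)|\le\eta_k/(2k)$ for all $a$. Put $\chi_t=\langle\theta,g(t,\hat z,\cdot)\rangle\in\mathcal G_k$. Call $t\in E$ *active* if $\operatorname{osc}_A\chi_t\ge1/k$.

At an active time, the image under $\chi_t$ of the convex set $A\cap(b_{k-1}+\sigma_k\mathbb B)$ is an interval of length at least $7\eta_k$, by (4.1). Let $c(t,\omega)$ be the least $c\in\eta_k\mathbb Z$ for which this interval contains $[c-3\eta_k,c+3\eta_k]$. Since $\Psi$ maps every unit interval onto $A$, there are points $b^\pm\in A\cap(b_{k-1}+\sigma_k\mathbb B)$ with

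$$\pm(\chi_t(b^\pm)-c)\in[2\eta_k,3\eta_k],\qquad\Psi(\chi_t(b^\pm)/\eta_k)=b_{k-1}.\tag{4.5}$$

These conditions are closed, so $b^\pm$ can be chosen as Borel functions of $(\chi_t,b_{k-1},c)$. At all other times in $I_0$, let $c(t,\omega)$ be a symbol $*$.

*b) Slopes.* There are finitely many functions $c(\cdot,\omega)$. Each is measurable and takes finitely many values. Partition $I_0$ into finitely many intervals $I$, closed on the left, whose endpoints include all observation times introduced so far. Let $c_I(\omega)$ be the value that $c(\cdot,\omega)$ takes on the largest part of $I$, with ties broken in a fixed order.

If the partition is fine enough, then for every $\omega$ the times where $c(t,\omega)\ne c_I(\omega)$ have total measure at most $\beta_k$. The value $c_I(\omega)$ depends only on outcomes available at the start of $I$.

*c) Lines.* Observe the path at the left endpoint $s$ of each $I$. If $c_I\ne*$, use the outcome to choose a line $\zeta_m$ with slope $c_I$ and index $m\ge k$. With sufficiently accurate observations, this can be done so that the errors $|\langle\theta,z(s)\rangle-\zeta_m(s)|$ sum to at most $\beta_k$. Only finitely many indices $m$ can occur. Choose $\rho>0$ smaller than $2^{-m}$ for all of them.

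*d) Steering.* Track the path with accuracy $\rho$, obtaining an estimate $\tilde z$. Call $t\in I$ *good* if $c(t,\omega)=c_I\ne*$. At good times, set $b_k=b^-$ if $\langle\theta,\tilde z\rangle\ge\zeta_m(t)$, and $b_k=b^+$ otherwise. At other active times, set $b_k=b^+$. At the remaining times, set $b_k=b_{k-1}$.

Since $|b_k-b_{k-1}|\le\sigma_k$, the rules converge uniformly to a rule $b$ with $|b-b_k|\le2\sigma_{k+1}$. In particular, $|b-a^0|\le\gamma$.

Now let $z$ and $\omega$ be as in the statement. By (4.2) and step a),

$$|\langle\theta,\dot z(t)\rangle-\chi_t(b_k)|\le\eta_k/k\quad\text{almost everywhere on }E.\tag{4.6}$$

On an interval with $c_I\ne*$, put

$$Y(t)=\max\{|\langle\theta,z(t)\rangle-\zeta_m(t)|-\rho,\,0\}.$$

Where $Y>0$, the estimate lies on the correct side of the line. By (4.5) and (4.6), $\dot Y\le-\eta_k$ at almost every good time with $Y>0$. Also, $\dot Y=0$ almost everywhere on $\{Y=0\}$, and $\dot Y\le2M$ almost everywhere. Integrating and summing over the intervals gives

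$$\eta_k\,|\{t\text{ good}:Y(t)>0\}|\le(1+2M)\beta_k.$$

Hence $(t,\langle\theta,z(t)\rangle)$ lies in a strip of index at least $k$ at all active times outside a set of measure $2^{-k}$. By Borel–Cantelli, almost every $t$ belongs to only finitely many of these exceptional sets.

Fix such a $t\in E$ at which (4.6) holds for every $k$, and the conclusion of Lemma 4.1 holds for every $\langle\theta_q,z\rangle$. Suppose that $g(t,z(t),\cdot)$ is not constant. A nonzero vector is orthogonal to at most $n-1$ of the $\theta_q$. So $\langle\theta_q,g(t,z(t),\cdot)\rangle$ is nonconstant for at least $n$ indices $q$.

For each of these indices, $t$ is active at all large stages with $q(k)=q$. Thus $y_q$ exists and equals $\langle\theta_q,\dot z(t)\rangle$. By (4.5), (4.6) and the uniform continuity of $\Psi$, we have $\Psi(y_q/\eta_k)-b_{k-1}\to0$ along these stages. Therefore $x(t)$ is readable and $\bar a(x(t))=b(t,\omega)$. ∎

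### 4.3. Construction of the Feedback

**Definition 4.4 (Semiconcave pair).** A *semiconcave pair* consists of a function $W:\mathbb R^{1+n}\to\mathbb R$ and a bounded set-valued map $P$, with nonempty values and closed graph, such that for some $c\ge0$

$$W(x')\le W(x)+\langle p,x'-x\rangle+c|x'-x|^2\qquad\forall x,x',\ \forall p\in P(x).\tag{4.7}$$

Such a $W$ is Lipschitz. Adding (4.7) at two points gives

$$\langle p'-p,x'-x\rangle\le2c|x'-x|^2\qquad\forall p\in P(x),\ p'\in P(x').\tag{4.8}$$

**Theorem 4.5 (Playable dissipative feedback).** *Let $A$ and $f$ be as at the start of this section. For $i=1,2$, let $(W_i,P^i)$ be a semiconcave pair, let $\ell_i(x,a)$ be bounded and uniformly continuous, and let $K_i\subset\mathbb R^{1+n}$. Put*

$$h_i(x,p,a)=\langle p,(1,f(x,a))\rangle+\ell_i(x,a).$$

*Suppose that, for some $\beta,\delta>0$,*

$$\min_{a_i}\max_{a_{3-i}}h_i(x,p,a)\le-2\delta\quad\text{whenever }\operatorname{dist}(x,K_i)<\beta,\ p\in P^i(x).\tag{4.9}$$

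*Then there are Borel maps $\mu_i:\mathbb R^{1+n}\to A_i$, each built from $f$ and the data of player $i$ alone, such that:*

1. *The equation $\dot x=(1,f(x,a_1,a_2))$ is solvable when $a_i=\mu_i(x)$ for one player and the other input is any measurable function of time. It is also solvable when $a_i=\mu_i(x)$ for both players.*
2. *Along every solution with $a_i=\mu_i(x)$ and $a_{3-i}$ measurable, $\frac d{dt}W_i(x)+\ell_i(x,a)\le0$ at almost every time at which $x\in K_i$.*

Taking $K_{3-i}=\emptyset$ gives a statement for player $i$ alone.

*Proof.* Subtract from $\ell_i$ a large multiple of $\min\{\operatorname{dist}(x,K_i)/\beta,1\}$. We may then assume that (4.9) holds for all $x$. We describe the steps for $i=1$; the other player is treated in the same way.

*a) Definition of the feedback.* By uniform continuity, there is a finite set $A_1^0\subset A_1$ such that each $x$ and each $p\in P^1(x)$ admit an $a_1^0\in A_1^0$ with

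$$\max_{a_2}h_1(x,p,a_1^0,a_2)\le-\delta.\tag{4.10}$$

Let $p_1(x)$ be a Borel selection of $P^1(x)$. Say that a readable $x$ *passes the test* if

$$h_1(x,p_1(x),\bar a_1(x),a_2)\le0\quad\text{for every }a_2\text{ with }f(x,\bar a_1(x),a_2)=\bar w(x).\tag{4.11}$$

This is a Borel condition, because the maximum of $h_1(x,p,a_1,\cdot)$ over $\{a_2:f(x,a_1,a_2)=w\}$ is upper semicontinuous in $(x,p,a_1,w)$.

Set $\mu_1(x)=\bar a_1(x)$ if $x$ passes the test. Otherwise, let $\mu_1(x)$ be the first $a_1^0$ that satisfies (4.10) with $p=p_1(x)$.

*b) Dissipation.* Along a solution, (4.7) gives $\frac d{dt}W_1+\ell_1\le h_1(x,p_1(x),\mu_1(x),a_2)$ almost everywhere. At almost every time at which $x$ passes the test, (4.3) shows that the actual $a_2$ is among those in (4.11). At the times at which it does not pass, (4.10) applies. This proves item 2.

*c) A candidate solution.* By concatenation, it suffices to solve the equation on $I_0$ from $z_0$. Let $g$ be the corresponding map in (4.4). Fix a small $\gamma>0$ and apply Lemma A.2 to $\nu$, taking $\nu$ constant if both players use feedback. This gives sets $E_l$ and times $s_l$.

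For $a_1^0\in A_1^0$, consider the set of $z\in B$ such that (4.10) holds at $(s_l,z)$ for some $p\in P^1(s_l,z)$. These sets are closed and cover $B$. They define an observation at time $s_l$ with outcomes labeled by $A_1^0$. Together with the corresponding observation for the second player, it selects a base input $a^0\in A_1^0\times A_2^0$.

Add the observations of Lemma 4.3 for every $E_l$ and every possible base input. On $E_l$, use the rule that belongs to the base input selected at $s_l$. Since $s_l$ precedes $E_l$, this defines a rule on $I_0$, after assigning a fixed value on the remaining null set.

Lemma A.1 now gives a path $z$ from $z_0$ and consistent outcomes. Let $b(t)$ be the resulting input and put $w(t)=g(t,z(t),b(t))$. Then $\dot z=w$ almost everywhere.

*d) The candidate solves the closed loop.* Below, $o(1)$ tends to zero with $\gamma$, uniformly in $l$ and $t$. On $E_l$, the functions $x$, $b$ and $\nu$ have oscillation $O(\gamma)$, so $w$ has oscillation $o(1)$. For $t\in E_l$, the set $E_l$ fills all but a fraction $\gamma$ of $[s_l,t]$. Hence

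$$\frac{x(t)-x(s_l)}{t-s_l}=(1,w(t))+o(1).$$

Suppose that player 1 uses feedback. Let $p\in P^1(x(s_l))$ satisfy (4.10) with the selected base input. Dividing (4.8) by $t-s_l$ gives

$$\langle p_1(x(t))-p,(1,w(t))\rangle\le o(1).$$

For every $a_2$ with $f(x(t),b_1(t),a_2)=w(t)$, it follows that

$$
\begin{aligned}
h_1(x(t),p_1(x(t)),b_1(t),a_2)&\le h_1(x(t),p,b_1(t),a_2)+o(1)\\
&\le h_1(x(s_l),p,a_1^0,a_2)+o(1)\le-\delta+o(1).
\end{aligned}
$$

Choose $\gamma$ so that the last expression is negative, and likewise for player 2 if that player uses feedback.

At almost every $t$, one of the two cases of Lemma 4.3 holds. If $g(t,z(t),\cdot)$ is constant, the closed-loop equation holds at $t$ whatever the feedback values are. Otherwise $x(t)$ is readable, with $\bar a(x(t))=b(t)$ and, by (4.3), $\bar w(x(t))=w(t)$. The estimate above shows that $x(t)$ passes the test of each player who uses feedback. Thus $\mu_i(x(t))=b_i(t)$ for these players, and the equation holds again. ∎

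## 5. Weak Saddle-Point Equilibrium Solution

Assumption 2.1 holds throughout this section. We apply Theorem 4.5 to $f_r$, with $A_1=U_1$ and $A_2=U_2\times U_0\times\mathbb B$. For $p=(p_\tau,p_z)$, define

$$H_r(x,p)=\min_{u_1}\max_v\{\langle p,(1,f_r(x,u_1,v))\rangle+L_C+r\}=H_0(x,p)+r|p_z|+r.\tag{5.1}$$

The minimum and maximum can be interchanged. If $\lambda>0$, fix $N_0$ so that every solution to every $\mathcal H_r$ costs at most $N_0-2$. If $\lambda=0$, put $N_0=2$.

**Definition 5.1 (Certificate).** A *certificate of level $N\ge N_0$* for $\mathcal H_r$ is a function $W=\min\{N,\psi_1,\dots,\psi_m\}$, where $m\ge0$ and the $\psi_i$ are paraboloids, with the following property. Whenever $\psi_i(x)=W(x)$, we have $\psi_i(x)>0$ and

$$x\in C_r\ \Longrightarrow\ H_r(x,\nabla\psi_i(x))<\lambda\psi_i(x),\tag{5.2}$$

$$x\in D_r\ \Longrightarrow\ \exists u_D:\ L_D(x,u_D)+r+e^{-\lambda}\max_{G_r(x,u_D)}W<\psi_i(x).\tag{5.3}$$

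The *certified cost* $V_r(\xi)\in[0,\infty]$ is the infimum of $W(\xi)$ over certificates $W$ of any level $N$ with $W(\xi)<N-1$.

We also write $V_r^N$ for the pointwise infimum of all certificates of level $N$. Both $V_r$ and $V_r^N$ are upper semicontinuous in $\xi$ and nondecreasing in $r$, and

$$\min\{V_r,N-1\}\le V_r^N\le N.\tag{5.4}$$

The minimum of two certificates of level $N$ is a certificate. Compactness therefore gives the following fact.

**(D)** If a continuous function exceeds $V_r^N$ on a compact set, then it exceeds some certificate of level $N$ on that set.

### 5.1. Upper Bounds

**Proposition 5.2 (A certificate gives a feedback for $P_1$).** *Let $W$ be a certificate of level $N$ for $\mathcal H_r$. There is a playable $\kappa_1$ such that $\mathcal J_r(\xi,\kappa_1,u_2)\le W(\xi)$ for all $u_2$ and all $\xi$ with $W(\xi)<N-1$.*

*Proof.* Let $P(x)$ consist of the gradients of those functions among $N,\psi_1,\dots,\psi_m$ that attain the minimum at $x$. Then $(W,P)$ is a semiconcave pair. The set $K=C_r\cap\{W\le N-1\}$ is compact. By (5.2), condition (4.9) holds near $K$ with $\ell_1=L_C+r-\lambda W$. Let $\kappa_{C1}$ be the law $\mu_1$ of Theorem 4.5.

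For fixed $u_D$, the inequality in (5.3), with $W(x)$ on its right side, defines a relatively open subset of $D_r$. Finitely many of these sets cover $D_r\cap\{W\le N-1\}$. This gives a Borel law $\kappa_D$.

Along any closed-loop solution, the accumulated cost plus $e^{-\lambda(t+j)}W$ is nonincreasing up to the first hybrid time at which $W\ge N-1$. If there is no such time, the bound follows from $W>0$. This is always the case if $\lambda=0$. If $\lambda>0$, the cost remaining after that time is at most $e^{-\lambda(t+j)}(N-1)$, and the bound follows again. ∎

### 5.2. Lower Bounds

**Lemma 5.3 (The infimum is a subsolution).** *Let $V=V_r^N$, and let $\psi\ge V$ be a paraboloid with $\psi(y)=V(y)>0$. Then at least one of the following holds:*

- (F) $y\in C_r$ *and* $H_r(y,\nabla\psi(y))\ge\lambda V(y)$;
- (J) $y\in D_r$ *and* $L_D(y,u_D)+r+e^{-\lambda}\max_{G_r(y,u_D)}V\ge V(y)$ *for every* $u_D$.

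*Proof.* Suppose that both fail. If $y\in D_r$, fix a $u_D$ that violates (J). By (D), this strict violation persists when $V$ is replaced inside the maximum by some certificate $W$. If $y\notin D_r$, take $W\equiv N$.

Put $\psi_\eta(x)=\psi(x)+|x-y|^2-\eta$. The sets $C_r,D_r$ are closed, and $G_r$ is locally bounded with closed graph. Hence, for small $\beta>0$ and $0<\eta<\beta^2$, the paraboloid $\psi_\eta$ is positive and satisfies (5.2) and (5.3) on $\{|x-y|<\beta\}$.

On the compact set $\{\psi_\eta\le N,\ |x-y|\ge\beta\}$ we have $\psi_\eta>V$. By (D), we may decrease $W$ so that $\psi_\eta>W$ there. Then $\min\{W,\psi_\eta\}$ is a certificate, since $\psi_\eta$ attains the minimum only where $|x-y|<\beta$. Its value at $y$ is less than $V(y)$, a contradiction. ∎

**Proposition 5.4 (A feedback for $P_2$).** *Let $0\le r<s<1$ and $N\ge N_0$. There is a continuous function $Z$ such that*

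$$V_r^N\le Z\le\mathcal J_s^*.\tag{5.5}$$

*Moreover, for each $\varepsilon>0$ there is a law $\kappa_2$, playable in $\mathcal H_s$, such that $\mathcal J_s(\xi,(u_1,u_D),\kappa_2)\ge Z(\xi)-\varepsilon$ for all $\xi$ and all inputs. If $\kappa_1$ comes from Proposition 5.2 applied to $\mathcal H_s$, then $(\kappa_1,\kappa_2)$ is playable and $\mathcal J_s(\xi,\kappa_1,\kappa_2)\ge Z(\xi)-\varepsilon$.*

*Proof.* Write $V=V_r^N$ and $d=s-r$. Choose $\rho\in(0,d/2]$ so that $f$, $L_C$ and $L_D$ change by at most $d/4$ when $x$ changes by at most $2\rho$. Put $\alpha=\rho^2/(2N)$ and

$$Z(x)=\max_y\Big\{V(y)-\frac{|x-y|^2}{2\alpha}\Big\}.$$

Then $V\le Z\le N$, and every maximizer $y$ satisfies $|x-y|\le\rho$ and $V(y)\ge Z(x)$. With $p=(y-x)/\alpha$,

$$Z(x')\ge Z(x)+\langle p,x'-x\rangle-\frac{|x'-x|^2}{2\alpha}\qquad\forall x'.\tag{5.6}$$

So $Z$ is Lipschitz. The maximizers have a closed graph, because $V$ is upper semicontinuous. Thus $-Z$ and the vectors $-p$ form a semiconcave pair. The paraboloid $Z(x)+|x-\cdot|^2/(2\alpha)$ touches $V$ from above at $y$, with gradient $p$.

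Let $\mathcal D$ be the closed set of $x\in D_s$ such that

$$L_D(x,u_D)+s+e^{-\lambda}\max_{G_s(x,u_D)}Z\ge Z(x)\qquad\forall u_D.\tag{5.7}$$

Let $\mathcal O=\{Z>\varepsilon\}\setminus\mathcal D$, an open set. Choose $\beta\in(0,\rho]$ so that $Z$ changes by at most $\min\{\varepsilon,d/2\}$ over distances at most $\beta$.

Let $x'\in\mathcal O$, let $|x-x'|\le\beta$, and let $y$ be a maximizer for $x$. Then $V(y)\ge Z(x)>0$, so Lemma 5.3 applies. Also $|x'-y|\le2\rho\le d$.

Suppose that (J) holds at $y$. Then $x'\in D_s$ and $G_r(y,u_D)\subset G_s(x',u_D)$. The left side of (5.7) at $x'$ is therefore at least $V(y)+3d/4\ge Z(x')$. This gives $x'\in\mathcal D$, a contradiction.

So (F) holds. It follows that $\mathcal O\subset C_s$ and, by (5.1), that

$$H_s(x,p)\ge\lambda Z(x)+d/2\tag{5.8}$$

for all such $x$ and $p$. By Isaacs' condition, this is (4.9) for the second player, with $W_2=-Z$, $K_2=\mathcal O$ and $\ell_2=\lambda Z-L_C-s$. Theorem 4.5 gives a law $v=\mu_2(x)$. Let $\kappa_2$ be its $U_2$-component. The playability claims follow from item 1 of that theorem.

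Against a given input of $P_1$, or against $\kappa_1$, build a solution from $\xi$ as follows.

- If $Z\le\varepsilon$, stop.
- Otherwise, if the state is in $\mathcal D$, jump to a point of $G_s$ that maximizes $Z$.
- Otherwise, flow with $v=\mu_2(x)$ until the state leaves $\mathcal O$.

By (5.7) and item 2 of Theorem 4.5, the accumulated cost plus $e^{-\lambda(t+j)}Z$ is nondecreasing. If the construction stops, the cost is at least $Z(\xi)-\varepsilon$. If it does not stop, the solution is complete, because each finite flow phase is followed by a jump. Its cost is then at least $Z(\xi)$ if $\lambda>0$, and is infinite if $\lambda=0$.

It remains to prove $Z\le\mathcal J_s^*$. Let $P_1$ use an arbitrary playable law. Use the same construction, with flows generated by piecewise constant $v$. At $x\in\mathcal O$, choose $p$ as above and a $v$ that attains the max-min in (5.8). Hold it for a time $\gamma$, or until the state leaves $\mathcal O$, and then repeat. Playability provides a solution on each step.

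By (5.6), (5.8) and uniform continuity, a step of length $\Delta\le\gamma$ that starts at $(t,j)$ increases the accumulated cost plus the discounted $Z$ by at least $e^{-\lambda(t+j)}\Delta(d/2-o(1))$. Here $o(1)$ is uniform as $\gamma\to0$. For small $\gamma$, we again obtain a solution of cost at least $Z(\xi)-\varepsilon$. Since $Z$ does not depend on $\varepsilon$, (5.5) follows. ∎

### 5.3. Existence of Equilibria

For $r>0$, write $V_{r-}=\lim_{s\uparrow r}V_s$.

**Theorem 5.5 (Solution of Problem (⋄)).** *Suppose that Assumption 2.1 holds, and let $\lambda\ge0$.*

1. *For every $r\in[0,1)$ and every $\xi$,*
$$\mathcal J_r^*(\xi)\le V_r(\xi)=\lim_{s\downarrow r}\mathcal J_s^*(\xi).$$
*If $\lambda>0$, these quantities are finite.*
2. *Let $r\in(0,1)$, and let $\Xi$ be a compact set on which $V_{r-}=V_r<\infty$. Then $\mathcal J_r^*=V_r$ on $\Xi$. For each $\varepsilon>0$, one playable pair of static feedback laws is a weak $\varepsilon$-saddle point of $\mathcal H_r$ at every $\xi\in\Xi$, with value $V_r(\xi)$.*
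3. *For each $\xi$, the equality $V_{r-}(\xi)=V_r(\xi)$ holds for all but countably many $r$. Moreover, for all but countably many $r$, it holds at Lebesgue-almost every $\xi$.*

*Proof.* *Item 1.* Proposition 5.2 gives $\mathcal J_r^*\le V_r$. Letting $N\to\infty$ in (5.4) and (5.5) gives

$$V_r\le\mathcal J_s^*\le V_s\qquad(r<s).\tag{5.9}$$

Next, each certificate for $\mathcal H_r$ is a certificate for $\mathcal H_s$ when $s>r$ is close enough to $r$. Otherwise, (5.2) or (5.3) would fail for levels $s_k\downarrow r$ at points of one of the compact sets $\{\psi_i=W\}$. By closedness of $C$, $D$ and the graph of $G$, it would then fail for $\mathcal H_r$ at a limit point.

Hence $V_s\downarrow V_r$ as $s\downarrow r$, and the equality follows from (5.9). If $\lambda>0$, then $\mathcal J_s^*\le N_0-2$, since constant laws are playable.

*Item 2.* By (5.9), $V_{r-}\le\mathcal J_r^*\le V_r$, which proves the first claim. We may assume $\varepsilon\le1$. Since $V_r$ is upper semicontinuous, we can fix $N\ge N_0$ with $N>\max_\Xi V_r+2$. By (5.4), (5.5) and item 1, $V_s^N=V_s$ on $\Xi$ for all $s\le r$.

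For $\xi\in\Xi$, choose $s<s'<r$ with $V_s(\xi)>V_r(\xi)-\varepsilon/2$. Proposition 5.4 gives a continuous function between $V_s^N$ and $V_{s'}$. Since $V_r$ is upper semicontinuous, $V_{s'}>V_r-\varepsilon/2$ near $\xi$. By compactness and monotonicity, a single $s<r$ satisfies $V_s>V_r-\varepsilon/2$ on $\Xi$.

Apply Proposition 5.4 to the levels $s<r$, with $\varepsilon/2$. It gives a law $\kappa_2$ for $\mathcal H_r$ and a continuous $Z$ with

$$V_r-\varepsilon/2<Z\le V_r\quad\text{on }\Xi.$$

By (D), some certificate $W$ of level $N$ for $\mathcal H_r$ satisfies $W<Z+\varepsilon/2<N-1$ on $\Xi$. Let $\kappa_1$ be the law that Proposition 5.2 associates with $W$.

The pair is playable. On $\Xi$, the law $\kappa_1$ keeps the cost of every solution below $V_r+\varepsilon$. The law $\kappa_2$ gives a worst-case cost of at least $V_r-\varepsilon$, against every input and against $\kappa_1$. These are the conditions of Definition 3.1.

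*Item 3.* The function $r\mapsto\arctan V_r(\xi)$ is monotone, so it has countably many discontinuities. The same holds for $r\mapsto\int e^{-|\xi|^2}\arctan V_r(\xi)\,d\xi$. At a continuity point of this integral, monotone convergence gives $V_{r-}=V_r$ almost everywhere. ∎

**Remark 5.6 (Strategies with memory).** The proof of $Z\le\mathcal J_s^*$ uses only that a play can always be continued under a constant $v$. It therefore applies to any strategy of $P_1$ with this property, whatever its memory. No such strategy guarantees less than $V_0(\xi)$ in any $\mathcal H_s$ with $s>0$. Static feedback guarantees $V_0(\xi)+\varepsilon$ in $\mathcal H$ itself.

## 6. Applications and Examples

### 6.1. Games with Spontaneous Jumps

The next result concerns a nonlinear version, with bounded data and discounting, of the timer model in [17, Section 7.1]. A jump may reset the timer to any point of a set, which may include the value that triggers the next jump at once.

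**Corollary 6.1 (Timer-triggered jumps need no inflation).** *Suppose that Assumption 2.1 holds with finite-dimensional input sets, and that $\lambda>0$. Let $C=[0,T]\times\mathbb R^n$ and $D=\{T\}\times\mathbb R^n$. Suppose that $G$ has values in $C$ and is uniformly continuous in the Hausdorff distance, and that $f$ and $L_C$ are Lipschitz in $x$, uniformly in the inputs.*

*Then there is a bounded uniformly continuous $V:C\to\mathbb R$ with the following property. For each $\varepsilon>0$, one playable pair is a weak $\varepsilon$-saddle point of $\mathcal H$ at every $\xi\in C$, with value $V(\xi)$.*

*Proof.* We use the following result of Evans and Souganidis [8]. Under these hypotheses, for bounded Lipschitz $g$, the differential game on $[-1,T]$ with running cost $e^{-\lambda\tau}L_C$ and terminal cost $e^{-\lambda T}g$ has a bounded Lipschitz value in nonanticipative strategies, and this value is a viscosity solution of the Isaacs equation.

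Write the value as $e^{-\lambda\tau}Sg$. Then $Sg(T,\cdot)=g$. If $Sg-\varphi$ has an interior local minimum at $y$ and $\varphi$ is smooth, then $H_0(y,\nabla\varphi(y))\le\lambda Sg(y)$. The reverse inequality holds at local maxima. The operator $S$ is nonexpansive in the supremum norm, so it extends to bounded uniformly continuous $g$.

Define

$$(RV)(z)=\min_{u_D}\Big\{L_D((T,z),u_D)+e^{-\lambda}\max_{G((T,z),u_D)}V\Big\}.$$

The operator $SR$ is a contraction on the bounded uniformly continuous functions on $C$. Let $V\ge0$ be its fixed point, and let $\kappa_D$ be a Borel minimizer in $RV$.

Fix $\delta>0$ and a bounded Lipschitz $g$ within $\delta$ of $RV$. Extend $Sg$ to $\mathbb R^{1+n}$, constant in $\tau$ outside $[-1,T]$, and let $\Lambda>0$ be a Lipschitz constant for it. For small $\alpha>0$, put $\tilde x=x-(3\Lambda\alpha,0)$ and

$$W(x)=\min_y\Big\{Sg(y)+\frac{|\tilde x-y|^2}{2\alpha}\Big\}.$$

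With the vectors $p=(\tilde x-y)/\alpha$ given by the minimizers, this is a semiconcave pair, and $|p|\le2\Lambda$. If $x$ is within $\Lambda\alpha/2$ of $C$, each minimizer lies in $(-1,T)\times\mathbb R^n$, so $H_0(y,p)\le\lambda Sg(y)$. For small $\alpha$, we get $H_0(x,p)\le\lambda W(x)+\delta/2$ at such $x$, and $|W-V|\le2\delta$ on $C$.

Apply Theorem 4.5 with $K_1=C$ and $\ell_1=L_C-\lambda W-\delta$. For the player who selects $(u_2,u_0)$, use the symmetric construction from $-Sg$ and $-L_C$.

Under $\kappa_1$, the accumulated cost plus the discounted $V$ increases by at most $e^{-\lambda j}(4+T)\delta$ over the $j$th flow phase and its jump. Under the second law, with jumps that maximize $V$, it decreases by at most that amount. The latter solutions can be continued through infinitely many jumps. Summing over $j$ proves the claim with $\varepsilon=(4+T)\delta/(1-e^{-\lambda})$. ∎

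### 6.2. Limits of the Results

Call a function of $(\tau,z)\in[0,1]\times\mathbb R$ *piecewise continuous* if $[0,1]$ splits at finitely many times into open intervals with the following property. Over each interval there are finitely many disjoint $C^1$ graphs $z=h(\tau)$ such that:

- the function is continuous along each graph;
- on each complementary region, it is continuous and extends continuously to the bounding graphs.

Piecewise affine laws on finite polygonal partitions are examples.

**Example 6.2 (Piecewise continuous feedback is not enough).** Let $n=1$, $\lambda=0$, $u_1\in[-1,1]$ and $u_2=(v_1,v_2)\in[-2,2]\times[-1,1]$. On $C=[0,1]\times\mathbb R$, let

$$\dot z=v_1+u_1v_2,\qquad L_C=3+v_2+u_1v_1.$$

The jump set consists of $\xi=(-1,0)$ and the line $\tau=1$. From $\xi$, the state jumps at no cost to any point of $\{0\}\times[-2,2]$. From $(1,z)$, it jumps to $(2,0)$ at cost $\max\{5-|z|,0\}$, and the game ends. Assumption 2.1 holds with any bounded, nonnegative Lipschitz extension of $L_D$.

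*We claim that $\mathcal J_0^*(\xi)=8$, while every playable piecewise continuous law has worst-case cost at least $9$.*

The solution $z\equiv0$ with $u_2=0$ costs $8$ under any law. Conversely, consider

$$W=(3+\varepsilon)(1-\tau)+5-|z|.$$

It is the minimum of two affine functions with gradients $p=(-3-\varepsilon,\mp1)$. The choice $u_1=\pm1$ gives $\langle p,(1,f)\rangle+L_C=-\varepsilon$ for all $u_2$. Since $|z|\le5$ along solutions, Theorem 4.5 gives a playable law with cost at most $8+\varepsilon$.

Now let $\kappa$ be playable and piecewise continuous. Let $\kappa^\pm(\tau,z)$ be its limits from above and below in $z$. Solve $\dot z=\kappa(\tau,z)$ backward from $z(1)=0$ in the sense of Filippov. The solution satisfies $|z(0)|\le1$, and $\dot z$ lies between $\kappa^-$ and $\kappa^+$ almost everywhere.

Suppose that $\kappa^+\ne\kappa^-$ along $z$ on a set of times of positive measure. Then there is a point $(\tau_0,h(\tau_0))$ of one of the graphs at which $\kappa^+\ne\kappa^-$ and $\dot h=\dot z\in[-1,1]$. Choose $u^*$ strictly between the two limits and different from the value of $\kappa$ at that point. Take the constant input

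$$v_2=-\operatorname{sign}(\kappa^+-\kappa^-),\qquad v_1=\dot h(\tau_0)-u^*v_2.$$

Near the point, the closed-loop velocity relative to the graph is negative above it, positive below it, and nonzero on it. A solution from the point can neither leave the graph nor stay on it. This contradicts playability.

Hence $\dot z=\kappa^+(\tau,z)$ almost everywhere. For $0<\eta\le1$, the path $z+\eta$ is a classical solution for the admissible input

$$v_2=1,\qquad v_1=\dot z-\kappa(\tau,z+\eta).$$

As $\eta\downarrow0$, we have $v_1\to0$ almost everywhere, so the cost tends to $4+5=9$. This proves the claim.

The gap persists under small inflation. The lower bound $9$ remains valid, and the same $W$, with $\varepsilon+2r$ in place of $\varepsilon$, gives $\mathcal J_r^*(\xi)\le8+O(r)$.

If Krasovskii solutions are admitted, *every* law has worst-case cost at least $9$. To see this, solve backward from $z(1)=0$ with $u_2=(0,1)$. So the robustness provided by Krasovskii regularization cannot be added to Theorem 5.5.

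**Example 6.3 (Inflation cannot be dropped).** Let $C=[0,1]\times\{0\}$, $D=\emptyset$, $L_C=1$ and $\lambda=0$. Let $\dot z=u_1+u_2$ with $|u_1|\le1$ and $|u_2|\le2$, and start at the origin.

Against any $\kappa_1$, the input $u_2(t)=-\kappa_{C1}(t,0)$ gives cost $1$. Against any $\kappa_2$, an input with $u_1(t)\ne-\kappa_2(t,0)$ for all $t$ gives cost $0$. So $\mathcal H_0$ satisfies Assumption 2.1 but has no weak $\varepsilon$-saddle point for $\varepsilon<1/2$.

## 7. Conclusion and Future Work

Under Assumption 2.1, and with a clock in the state, finite minima of paraboloids certify exactly the min-max cost under vanishing inflation. At each initial state and for all but countably many inflation levels, a finite value is attained up to $\varepsilon$ by a playable pair of static feedback laws. This answers the existence question of [17] in an approximate form for this class of games. The examples show that inflation and irregular feedback are both needed in general.

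These are existence results for the classical solution concept. The laws require exact knowledge of the state, and closed-loop solutions need not be unique. We have not treated exact saddle points, unbounded inputs, input-dependent flow and jump sets, simultaneous moves at jumps, or undiscounted games that never end.

## Appendix A

We use the notation of Section 4.2. The observation times in the first lemma need not be well ordered.

**Lemma A.1 (Consistent outcomes).** *For every countable family of observations and every rule $b$ on $I_0$, there are a path $z$ with $z(t_0)=z_0$ and a list $\omega$ consistent with $z$ such that $\dot z=g(t,z,b(t,\omega))$ almost everywhere.*

*Proof.* Enumerate the observations. For each $m$, fix arbitrarily the outcomes of all but the first $m$. Determine the first $m$ outcomes in order of time, each consistently with the path constructed so far. Between these times, the input is a known measurable function, so Carathéodory's theorem extends the path. This gives a pair $(z^m,\omega^m)$.

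Along a subsequence, $z^m\to z$ uniformly and $\omega^m\to\omega$. For each $t$, we have $b(t,\omega^m)\to b(t,\omega)$. Dominated convergence in the integral equation shows that $z$ is a solution. Each outcome is eventually constant along the subsequence and is a closed set, so it is consistent with $z$. ∎

**Lemma A.2 (Partition at density points).** *Let $\nu$ be a measurable map from $I_0$ to a compact metric space, and let $0<\gamma<1$. There are countably many disjoint measurable sets $E_l$ that cover almost all of $I_0$, and times $s_l\in I_0$, such that $\nu$ has oscillation at most $\gamma$ on $E_l$ and*

$$0<t-s_l\le\gamma,\qquad|[s_l,t]\setminus E_l|\le\gamma(t-s_l)\qquad\forall t\in E_l.$$

*Proof.* Any set of positive measure contains a set $E'$ of positive measure on which $\nu$ has oscillation at most $\gamma$. Let $s$ be a density point of $E'$. For small $\eta>0$, the set $E'\cap(s,s+\eta)$ has positive measure and has the required properties with the time $s$.

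Take a maximal disjoint family of sets of positive measure with these properties. It is countable. By the previous paragraph, the complement of its union is null. ∎
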